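# A Short Proof of Near-optimality for Budgeted Adaptive Maximization of Pointwise Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit worst-case adaptive optimization under a budget. Cuong and Xu proved that the better of two greedy policies attains more than a fraction $\frac12(1-1/e)$ of the optimal worst-case utility, for both modular and non-modular costs. We give a short, self-contained proof under the same assumptions, with the larger constant $1/3$. The proof uses one realization and one threshold, and needs no adversarial paths through policy trees, recurrence, or exponential estimate. It also shows that the cost-average greedy policy alone attains half the optimal utility for half the budget, which answers a question of Cuong and Xu.

## 1 Introduction

Suppose we buy items one at a time and learn the state of each only after paying for it. A sensor, once installed, may turn out to be faulty, and an example sent to an annotator may come back with any label. With a limited budget, we want a purchasing rule that does well however the states turn out.

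Cuong and Xu [1] studied two greedy rules for this problem. One ranks items by worst-case gain per unit cost, and the other by worst-case gain alone. Their main theorem states that the better of the two is within a factor $\frac12(1-1/e)\approx0.316$ of optimal (Theorem 2 of [1] for modular costs, and Theorem F.1 in general). Their proof builds an adversarial path in the optimal policy tree for every greedy step. It then derives a recurrence for the remaining gap, solves it by induction, and bounds the resulting product. The later analysis of Yuan and Tang [2] follows the same plan.

In this paper, we compare with the optimal policy only once, after the first greedy rule has finished. We give each unselected item its least favorable state, and look at the best item that the optimal policy takes and the greedy rule misses. The gain per unit cost of this item is an upper bound for everything that was missed. It is also a lower bound for everything bought before the item was discarded. These two facts give the factor $1/3$. Threshold comparisons of this kind are familiar from non-adaptive streaming algorithms [3, 4, 5], which we discuss in Section 6.

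We state the results first for modular costs and then for general costs. The supplementary material proves both cases together and relies on no outside result.

## 2 Worst-case Adaptive Optimization with Budget Constraint

We use the model of [1]. There are finite sets $\mathcal X$ of items and $\mathcal Y$ of states. A *realization* is any map $h\in\mathcal H\triangleq\mathcal Y^{\mathcal X}$. A *partial realization* $\mathcal D$ assigns states to a subset $X_{\mathcal D}\subseteq\mathcal X$, and we view it as a set of item-state pairs. A deterministic *policy* $\pi$ uses the states observed so far to select another item or to stop. Under $h$, it ends with a set denoted $x_h^\pi$.

We are given a cost $c:2^{\mathcal X}\to\mathbb R_{\ge0}$ that vanishes exactly at $\emptyset$, a utility $f:2^{\mathcal X}\times\mathcal H\to\mathbb R_{\ge0}$ with $f(\emptyset,h)=0$, and a budget $K>0$. Put

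$$c(\pi)\triangleq\max_{h\in\mathcal H}c(x_h^\pi),\qquad f_{\rm worst}(\pi)\triangleq\min_{h\in\mathcal H}f(x_h^\pi,h).$$

Let $\pi^*$ maximize $f_{\rm worst}$ among policies of cost at most $K$, and let $\pi^*_{1/2}$ do so among policies of cost at most $K/2$.

## 3 Modular Cost Setting

Throughout this section, $c(S)=\sum_{x\in S}c(\{x\})$.

### 3.1 Assumptions on the Utility Function

As in [1], the utility has three properties.

- **Pointwise submodularity.** For each $h$ and $x$, the gain $f(A\cup\{x\},h)-f(A,h)$ does not increase as $A\subseteq\mathcal X\setminus\{x\}$ grows.
- **Pointwise monotonicity.** For each $h$, if $A\subseteq B$ then $f(A,h)\le f(B,h)$.
- **Minimal dependency.** If $h$ and $h'$ agree on $S$, then $f(S,h)=f(S,h')$.

The last property lets us write $f(\mathcal D)$ for $f(X_{\mathcal D},h)$, where $h$ is any extension of $\mathcal D$.

### 3.2 Greedy Algorithms and Theoretical Results

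#### 3.2.1 Two Greedy Policies

Write $\Delta c(x\mid A)\triangleq c(A\cup\{x\})-c(A)$. The *worst-case gain* and the *score* of an item $x\notin X_{\mathcal D}$ are

$$\delta(x\mid\mathcal D)\triangleq\min_{y\in\mathcal Y}\big\{f(\mathcal D\cup\{(x,y)\})-f(\mathcal D)\big\},\qquad s(x\mid\mathcal D)\triangleq\frac{\delta(x\mid\mathcal D)}{\Delta c(x\mid X_{\mathcal D})}.$$

The *cost-average policy* $\pi_1$ starts from $\mathcal D=\emptyset$ and examines every item exactly once. In each round it examines an item $x$ of highest score among those not yet examined. If $c(X_{\mathcal D}\cup\{x\})\le K$, it selects $x$ and records its state in $\mathcal D$. Otherwise it discards $x$ unobserved. The *cost-insensitive policy* $\pi_2$ does the same with $\delta$ in place of $s$. Ties are broken by any fixed rule.

Let $M$ be the largest value of $\delta(x\mid\emptyset)$ over items with $c(\{x\})\le K$, or $0$ if there are none. This is the worst-case utility of $\pi_2$ stopped after its first selection. By monotonicity, $M\le f_{\rm worst}(\pi_2)$.

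#### 3.2.2 A Near-optimal Policy

Let $\pi$ be whichever of $\pi_1$ and $\pi_2$ has the larger worst-case utility.

**Theorem 1.** *Let $c$ be modular and let $f$ satisfy the assumptions of Section 3.1. Then*

$$f_{\rm worst}(\pi^*)\le 2f_{\rm worst}(\pi_1)+M.$$

*Hence $f_{\rm worst}(\pi)\ge\frac13f_{\rm worst}(\pi^*)$, even if $\pi_2$ is stopped after its first selection.*

Since $e<3$, we have $\frac13>\frac12(1-1/e)$. Theorem 1 therefore gives the strict inequality of [1],

$$f_{\rm worst}(\pi)>\tfrac12(1-1/e)\,f_{\rm worst}(\pi^*),$$

whenever $f_{\rm worst}(\pi^*)>0$. This condition is implicit in [1], because otherwise both sides are zero.

#### 3.2.3 A Combined Policy

It can be hard to tell which greedy policy is better. Cuong and Xu therefore introduced the policy $\pi_{1/2}$, which runs each of them from scratch with budget $K/2$ and returns the union of their selections. Its guarantee improves in the same way.

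**Theorem 2.** *In the setting of Theorem 1, $f_{\rm worst}(\pi_{1/2})\ge\frac13f_{\rm worst}(\pi^*_{1/2})$.*

They asked whether $\pi_1$ alone, given the full budget, is within a constant factor of $\pi^*_{1/2}$, and they settled the case of modular utilities [1, Section 3.2.3 and Proposition B.1]. The answer is yes in general.

**Theorem 3.** *In the setting of Theorem 1, the policy $\pi_1$ with budget $K$ satisfies $f_{\rm worst}(\pi_1)\ge\frac12f_{\rm worst}(\pi^*_{1/2})$.*

## 4 Non-Modular Cost Setting

**Cost-sensitive Submodularity:** Following [1], let $c$ be strictly monotone, so that $\Delta c(x\mid A)>0$ for $x\notin A$. Let it also satisfy the triangle inequality $c(A\cup B)\le c(A)+c(B)$. A set function $g$ is *cost-sensitively submodular* if

$$\frac{g(A\cup\{x\})-g(A)}{\Delta c(x\mid A)}\ \ge\ \frac{g(B\cup\{x\})-g(B)}{\Delta c(x\mid B)}\qquad\text{whenever }A\subseteq B\text{ and }x\notin B.\tag{1}$$

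**Assumptions on the Utility:** We keep pointwise monotonicity and minimal dependency. In place of pointwise submodularity, we require $f(\cdot,h)$ to satisfy (1) for every $h$. A modular cost meets both conditions on $c$ and makes the two denominators in (1) equal, so Section 3 is a special case.

**Theoretical Results:** The policies are defined as before, and the guarantees are unchanged.

**Theorem 4.** *The conclusions of Theorems 1, 2 and 3 hold under the assumptions of this section.*

By the comparison of constants in Section 3.2.2, this implies Theorems F.1 and F.2 of [1].

## 5 Applications

Both applications in [1] measure the size of a union $\bigcup_{x\in S}R_{x,h(x)}$. In adaptive coverage, $R_{x,y}$ is the region sensed from location $x$ in state $y$. In pool-based active learning, it is the set of labelings ruled out when example $x$ receives label $y$, and size means prior probability. Such utilities satisfy the assumptions of Section 3.1, so Theorems 1–3 apply to them with any modular cost. In particular, Theorem 3 gives a guarantee for the cost-average least confidence rule tested in [1].

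## 6 Related Work

Cuong and Xu [1] combined the adversary argument of Cuong, Lee and Ye [6] with the recurrence of Khuller, Moss and Naor [7]. We keep two of their ingredients: assigning least favorable states, and summing cost increments before applying the triangle inequality. Our realization resembles the one in the base case of their Lemma F.2, which minimizes each item's gain before anything is observed. We make that choice at the end of the greedy run, and then need no other realization. Their longer argument also gives the intermediate bound $f_{\rm worst}(\pi_1)+M\ge(1-1/e)f_{\rm worst}(\pi^*)$, which is sharper than ours when $M$ is small. We neither use nor reprove it.

Yuan and Tang [2] obtained the factor $\frac12(1-1/e)$ for modular costs under *worst-case submodularity*, the assumption that worst-case gains decrease as observations accumulate. Step 2 of our proof checks the analogous property for scores. Their analysis divides the run into virtual time slots, constructs an adversary at each step, and solves a recurrence. Their model allows a restricted set of realizations, whereas our proof uses $\mathcal H=\mathcal Y^{\mathcal X}$, as assumed in [1].

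The threshold comparison and the constant $1/3$ are known in non-adaptive optimization. Threshold streaming algorithms were given for cardinality constraints by Badanidiyuru et al. [3], and for knapsack constraints by Yu, Xu and Cui [4] and by Huang, Kakimura and Yoshida [5]. The argument closest to ours is that of [4], which obtains $1/3-\varepsilon$ for one knapsack by building a guessed threshold into the algorithm. Bounding the optimum by the gains left at the end of a run is the idea of the online bound of Leskovec et al. [8]. A bound by twice the greedy value plus one item also appears in Amanatidis et al. [9], who treat the non-adaptive and average-case adaptive problems. Our contribution is to show that one such comparison, at one realization, suffices for the worst-case adaptive theorem, including non-modular costs.

Better constants are known for a single set function with modular costs. Wolsey [10] proved about $0.357$, and Baliga, Xie and Byju [11] determined the exact ratio of greedy plus the best single item, about $0.42944$. The short proof of Wolsey's bound in [11] also goes through the exponential recurrence.

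## 7 Conclusion

We proved the near-optimality theorem of Cuong and Xu in its full generality by a single threshold comparison. The argument raises the constant to $1/3$ and answers their half-budget question. We do not claim that the constants $1/3$ and $1/2$ are tight.

# Supplementary Material

We work under the general assumptions of Section 4, so the proofs below also establish Theorem 4.

## A Proof of Theorem 1

Let $h$ be a worst-case realization for $\pi_1$. Let $S=x_h^{\pi_1}$, and let $\mathcal D$ be the restriction of $h$ to $S$. States outside $S$ affect neither the run of $\pi_1$ nor the value $f(S,h)$. We may therefore assume that, for every $z\notin S$, the state $h(z)$ attains the minimum in $\delta(z\mid\mathcal D)$. Put $g=f(\cdot,h)$ and $O=x_h^{\pi^*}$. Then

$$g(S)=f_{\rm worst}(\pi_1),\qquad g(O)\ge f_{\rm worst}(\pi^*),\qquad c(O)\le K.$$

If $O\subseteq S$, then $g(O)\le g(S)$ and we are done. Otherwise, choose $x\in O\setminus S$ with the largest score $s(x\mid\mathcal D)$, and call this score $\rho$. By monotonicity, $\rho\ge0$.

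**Step 1: the missed items.** Add the items of $O\setminus S$ to $S$ one at a time. When $z$ is added to the current set $A\supseteq S$, inequality (1) and the choice of $h(z)$ give

$$\frac{g(A\cup\{z\})-g(A)}{\Delta c(z\mid A)}\le\frac{g(S\cup\{z\})-g(S)}{\Delta c(z\mid S)}=s(z\mid\mathcal D)\le\rho.$$

Multiplying by $\Delta c(z\mid A)$ and summing yields $g(S\cup O)-g(S)\le\rho\,\big(c(S\cup O)-c(S)\big)$. By monotonicity and the triangle inequality,

$$g(O)\le g(S)+\rho\,c(O).\tag{A.1}$$

**Step 2: the item $x$.** For every $\mathcal D'\subseteq\mathcal D$, we have $s(x\mid\mathcal D')\ge s(x\mid\mathcal D)=\rho$. To see this, apply (1) to $X_{\mathcal D'}\subseteq S$ under a realization extending $\mathcal D\cup\{(x,y)\}$, and minimize both sides over $y$. Taking $\mathcal D'=\emptyset$ and using $c(\{x\})\le c(O)\le K$, we get

$$\rho\,c(\{x\})\le\delta(x\mid\emptyset)\le M.\tag{A.2}$$

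**Step 3: the items preferred to $x$.** Since $x\notin S$, the policy $\pi_1$ discarded $x$ in some round. The set $T\subseteq S$ selected before that round satisfies

$$K<c(T\cup\{x\})\le c(T)+c(\{x\}).\tag{A.3}$$

Each item of $T$ was selected while $x$ was still unexamined, so by Step 2 its score at that time was at least $\rho$. Its actual gain, being at least its worst-case gain, was thus at least $\rho$ times its cost increment. Summing over $T$ gives

$$\rho\,c(T)\le g(T)\le g(S).\tag{A.4}$$

Combining (A.1)–(A.4),

$$f_{\rm worst}(\pi^*)\le g(S)+\rho K\le g(S)+\rho\,c(T)+\rho\,c(\{x\})\le 2f_{\rm worst}(\pi_1)+M.$$

The right side is at most $3\max\{f_{\rm worst}(\pi_1),M\}\le3f_{\rm worst}(\pi)$. $\square$

## B Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

The policy $\pi_{1/2}$ costs at most $K$ by the triangle inequality. Under every realization, its output contains the outputs of both half-budget greedy runs. By monotonicity, its worst-case utility is at least that of each run. Now apply Theorem 1 with budget $K/2$. $\square$

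### B.2 Proof of Theorem 3

Section A used nothing about $\pi^*$ except $c(\pi^*)\le K$, so we may repeat it with $O=x_h^{\pi^*_{1/2}}$. The case $O\subseteq S$ is again immediate. Otherwise $c(\{x\})\le c(O)\le K/2$, so (A.3) gives $c(T)>K/2\ge c(O)$. By (A.1) and (A.4),

$$f_{\rm worst}(\pi^*_{1/2})\le g(O)\le g(S)+\rho\,c(T)\le2g(S)=2f_{\rm worst}(\pi_1).\qquad\square$$
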